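# Sharp Penalty Thresholds and a Fourth-Moment Obstruction for Lasso Universality Under Linearly Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For designs $X=AZB$ with i.i.d. sub-Gaussian $Z$ and bounded mixing matrices, the lasso is known to be universal at a fixed penalty $\lambda$, under sparsity, an active-set eigenvalue bound and a directional dual-feasibility condition. We determine how far this extends in the proportional regime with Gaussian noise. Keeping these hypotheses and allowing $\lambda\ge C_0\sqrt{\log n/n}$, we show that the lasso equals the oracle lasso for all admissible designs if and only if $\lambda\gg n^{-1/4}$. When $\mathbb EZ_{11}^4\ne3$, the risk is universal for all admissible designs if and only if $\lambda\gg n^{-1/3}$. Below that threshold, an explicit ill-conditioned design has a risk gap of order $(n\lambda^3)^{-2}$, the largest possible. For fixed $\lambda<\|\beta^\star\|_2$, with only norm bounds and a normalization of $A$, the risk is universal over all designs if and only if $\mathbb EZ_{11}^4=3$.

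## 1. Introduction

Consider estimating $\beta^\star\in\mathbb R^d$ from

$$y=X\beta^\star+\xi\in\mathbb R^n,\qquad X=AZB,\qquad d/n\to\gamma\in(0,\infty).\tag{1.1}$$

The matrix $Z$ has i.i.d. entries, the deterministic square matrices $A$ and $B$ mix its rows and columns, and $\xi\sim\mathcal N(0,\sigma^2I_n)$ is independent noise with fixed $\sigma>0$. The lasso is

$$\hat\beta\in\arg\min_\beta F(\beta),\qquad F(\beta):=\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1.\tag{1.2}$$

Its squared error (SE) is $\|\hat\beta-\beta^\star\|_2^2$, and its risk $\mathcal R(Z)$ is the expected SE.

Mesforush and Parhi [10] proved two results for this model in the sparse regime. The first is an *oracle identity*: with probability tending to one, $\hat\beta$ is unique and equals the minimizer of $F$ over vectors supported on $S=\operatorname{supp}(\beta^\star)$. The second is that the SE is asymptotically unchanged when $Z$ is replaced by a standard Gaussian matrix $G$. Their main hypothesis relaxes mutual incoherence [15] by requiring dual feasibility in only one direction.

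Both results keep $\lambda$ fixed, which leaves a nonvanishing bias. Mutual incoherence excludes false positives down to the usual penalty $\lambda\asymp\sqrt{\log d/n}$, and one might expect the same of the directional condition. This suggests the following question.

> *How small can the penalty be before these results fail, and which entry distributions remain universal when dual feasibility is dropped?*

### 1.1. Contributions and Outline

Under the hypotheses of [10], the two results fail at different thresholds, both polynomially larger than the usual penalty (Corollary 1).

| Penalty | Oracle identity | Risk universality |
|---|---|---|
| $\lambda\gg n^{-1/4}$ | holds | holds |
| $n^{-1/3}\ll\lambda\lesssim n^{-1/4}$ | can fail | holds |
| $C_0\sqrt{\log n/n}\le\lambda\lesssim n^{-1/3}$ | can fail | can fail if $\mathbb EZ_{11}^4\ne3$ |

Our main result is the construction behind the negative entries (Theorem 2). It places $m\asymp\lambda^{-2}$ signal coordinates exactly at the selection threshold. Noise can move each of them in only one direction, so together they create a bias of norm about $\sqrt{m/n}$ that the directional condition does not see. Five linearly almost dependent inactive columns absorb this bias with coefficients of order $m/(n\lambda)$. Which of them the lasso uses depends on a statistic whose variance involves $\mathbb EZ_{11}^4$. One matrix $B$ works for every admissible $A$ and every entry law. Theorem 1 gives the matching upper bound.

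We then drop the sparsity, eigenvalue and dual-feasibility hypotheses. For $\lambda\gg n^{-1/4}$, Theorem 3 identifies the law of $\hat\beta$ in total variation, and the entry law enters only through its fourth moment. This gives the exact universality class at fixed $\lambda<\|\beta^\star\|_2$ (Corollary 2).

Section 2 states the results, Section 3 constructs the designs, and Sections 4 and 5 give the proofs.

### 1.2. Related work

**Universality.** Lasso universality is known for independent entries [7] and block dependence [9]. For the model (1.1), it was proved for ridge regression in [11] and for the lasso in [10], which is the closest work. Sequence-model descriptions of the lasso for well-conditioned Gaussian designs appear in [2].

**Failures of Universality.** Han and Shen [7] give isotropic rows whose sample covariance spectrum, and hence least-squares risk, is not universal. Other failures arise from non-Gaussian low-dimensional projections [12, 16, 17], although [17] finds that ridge regression keeps its universal performance. The lasso surrogate of [18] assumes a well-conditioned covariance and a loss of bounded slope. Barzilai and Shamir [1] separate Rademacher from Gaussian inputs for minimum-$\ell^1$ interpolation in exponential dimension. We know of no earlier leading-order failure for the lasso risk in model (1.1) with bounded mixing and sub-Gaussian entries.

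**Techniques.** Local expansions of the lasso, including for nearly singular designs, go back to Knight and Fu [8]. Localization to the coordinates that saturate a dual certificate appears in fixed dimension in [5]. Our normal approximation uses the exchangeable-pair symmetry argument of Fang and Koike [6]; see also [4] for quadratic forms. Our linearization is a change of variables through the Karush–Kuhn–Tucker (KKT) conditions, in the spirit of Zhou [19] and Ramer [13].

### 1.3. Notation

We write $b_j$ for the columns of $B$, $B_T$ for a column submatrix, and $x_\pm=\max(\pm x,0)$. Total variation distance is $d_{\rm TV}$, and $\bar\Phi$ is the standard normal tail. If a minimizer is not unique, we take the one of least Euclidean norm. The constants $c,C>0$ depend only on $\gamma$, $\sigma$, the entry law and the constants in the hypotheses in force, and $C_0$ is a sufficiently large such constant. Throughout, $n$ is large and $\lambda$ may depend on $n$.

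## 2. Main Results

**Assumption 1.** The entries of $Z$ are i.i.d. from a fixed sub-Gaussian law with mean zero, variance one and fourth moment $\mu_4$. For constants $L,\alpha>0$,

$$\|A\|_{\rm op},\ \|B\|_{\rm op},\ \lambda\le L,\qquad \operatorname{tr}(A^\top A)=n,\qquad\|\beta^\star\|_2=\alpha.$$

**Assumption 2.** We have $k:=|S|=o(n)$ and $\lambda_{\min}(B_S^\top B_S)\ge\kappa$ for a constant $\kappa>0$.

Let $\hat\beta^{\rm det}$ minimize the population objective

$$\tfrac12\|B(\beta-\beta^\star)\|_2^2+\lambda\|\beta\|_1\tag{2.1}$$

over vectors supported on $S$, and put $h=\beta^\star-\hat\beta^{\rm det}$.

**Assumption 3.** For a constant $\eta\in(0,1)$, $\max_{j\notin S}|b_j^\top Bh|\le(1-\eta)\lambda$.

These are the hypotheses of [10, Theorem 1], with $\lambda$ allowed to vary. The trace normalization loses nothing, because those hypotheses bound $\operatorname{tr}(A^\top A)/n$ above and below, and a scalar can be moved from $A$ to $B$.

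With $H=A^\top A$, define

$$\tau=\frac1n\operatorname{tr}(H^2),\qquad \nu=\frac1n\sum_iH_{ii}^2.$$

Then $1\le\nu\le\tau\le L^4$.

### 2.1. Sharp Thresholds for the Penalty

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\lambda\ge C_0\sqrt{\log n/n}$. Put $k_\lambda=\min(k,\lambda^{-2})$. Then*

$$\big(\mathbb E\|\hat\beta-\hat\beta^{\rm det}\|_2^4\big)^{1/4}\le C\Big(\sqrt{\frac{k_\lambda}n}+\frac{k_\lambda}{n\lambda}\Big).\tag{2.2}$$

*If also $n\lambda^2\ge C_0k_\lambda$, the oracle identity holds.*

The second term in (2.2) is attained, and its coefficient need not be universal.

**Theorem 2.** *Let $A$ and $Z$ be as in Assumption 1, and suppose $\tau$ and $\nu$ converge, with limits denoted by the same letters. Fix $R>0$, and let $\lambda$ and the integers $m=m_n$ satisfy*

$$\lambda\ge C_0\sqrt{\log n/n},\qquad n\lambda^2\le Rm,\qquad m\lambda^2\to a^2\in[0,\alpha^2/2).$$

*There are an invertible $B$ and a signal with $k=5m+1$, depending on neither $A$ nor the entry law, that satisfy Assumptions 1–3 with some $L$, with $\kappa=1$, and with every $\eta<1$. For this design, with $t_n=m/(n\lambda)$,*

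$$\frac{\|\hat\beta_{S^c}\|_2^2}{t_n^2}\ \xrightarrow{\ d\ }\ \begin{cases}c_*^2/3&\text{with probability }\pi(\mu_4),\\ c_*^2/2&\text{with probability }1-\pi(\mu_4),\end{cases}\tag{2.3}$$

*where $c_*>0$ does not depend on the entry law and*

$$\pi(\mu_4)=\bar\Phi\bigg(\frac{\sigma}{\sqrt{\sigma^2+2\tau a^2+(\mu_4-3)\nu a^2/2}}\bigg).$$

*If $\liminf t_n>0$, then $(\mathrm{SE}-\|h\|_2^2)/t_n^2$ has the same limit, and*

$$\mathcal R(G)-\mathcal R(Z)=\Big(\frac{c_*^2}{6}\big(\pi(\mu_4)-\pi(3)\big)+o(1)\Big)t_n^2.\tag{2.4}$$

For $a>0$, the function $\pi$ is strictly increasing. Since $\nu\ge1$ for every $A$, no choice of row mixing removes the gap.

**Corollary 1.** *Fix $A$ and the entry law as in Assumption 1, and let $C_0\sqrt{\log n/n}\le\lambda=O(1)$. Call a sequence $(B,\beta^\star)$ admissible if it satisfies Assumptions 1–3 for some $L,\kappa,\eta$.*

*(a) The oracle identity holds for all admissible sequences if and only if $n\lambda^4\to\infty$.*

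*(b) If $n\lambda^3\to\infty$, then $\mathbb E|\mathrm{SE}(Z)-\mathrm{SE}(G)|\to0$ for all admissible sequences. If $n\lambda^3\not\to\infty$ and $\mu_4\ne3$, then even $\mathcal R(Z)-\mathcal R(G)\to0$ fails for some admissible sequence.*

*(c) If $n\lambda^3=O(1)$, then $|\mathcal R(Z)-\mathcal R(G)|=O((n\lambda^3)^{-2})$ for every admissible sequence. This order is attained when $\mu_4\ne3$.*

**Remark 1.** Taking $a=0$ shows that the dependence on $k$ is also sharp. At $\lambda=C_0\sqrt{\log n/n}$, the oracle identity can fail with $k\asymp\log n$, and the SE can fail to concentrate with $k\asymp\sqrt{n\log n}$.

**Remark 2.** Every counterexample to SE universality in this range must be ill-conditioned. Indeed, Lemmas 1 and 2 below give $\|B(\hat\beta-\hat\beta^{\rm det})\|_2\to0$ in probability.

### 2.2. Universality Without Dual Feasibility

Let $\bar\beta$ minimize (2.1) over all of $\mathbb R^d$, and put $\delta=B(\beta^\star-\bar\beta)$. Under Assumptions 2 and 3, the KKT conditions give $\bar\beta=\hat\beta^{\rm det}$. Define

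$$\Gamma=(\sigma^2+\tau\|\delta\|_2^2)I_d+\tau\delta\delta^\top+(\mu_4-3)\nu\operatorname{diag}(\delta_1^2,\dots,\delta_d^2).\tag{2.5}$$

For $\tilde\zeta\sim\mathcal N(0,\Gamma/n)$, consider the sequence-model lasso

$$\tilde\beta\in\arg\min_\beta\Big\{\tfrac12\|B\beta^\star+\tilde\zeta-B\beta\|_2^2+\lambda\|\beta\|_1\Big\}.\tag{2.6}$$

**Theorem 3.** *Under Assumption 1 alone, $d_{\rm TV}(\hat\beta,\tilde\beta)\le C/(\lambda^2\sqrt n)$. Consequently,*

$$d_{\rm TV}\big(\hat\beta(Z),\hat\beta(G)\big)\le C\Big(|\mu_4-3|\,\|\delta\|_4^2+\frac1{\lambda^2\sqrt n}\Big).\tag{2.7}$$

**Corollary 2.** *Fix $\lambda\in(0,\alpha)$, and fix $A$ and the entry law as in Assumption 1. Then $\mathcal R(Z)-\mathcal R(G)\to0$ for all sequences $(B,\beta^\star)$ satisfying Assumption 1 for some $L$ if and only if $\mu_4=3$. For $\mu_4\ne3$, there is a counterexample with $k=1$ that also satisfies Assumption 2.*

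## 3. Construction of the Designs

Both designs use two coordinate vectors $f_1,f_2\in\mathbb R^d$ and the directions

$$q=\frac{f_1+f_2}{\sqrt2},\qquad q'=\frac{f_1-f_2}{\sqrt2}.$$

### 3.1. The Design for Theorem 2

The hypotheses imply $\lambda\to0$, $m\to\infty$ and $m=O(n/\log n)$. Set

$$\rho=\sqrt{m/n},\qquad\omega=\sigma/3,\qquad\varepsilon=\frac{\lambda}{\omega\rho}.$$

Then $t_n=\rho^2/\lambda$, $\varepsilon\le\sqrt R/\omega$ and $\rho\le\sqrt R\,t_n$.

Choose further distinct coordinate vectors $e_0,e_1,\dots,e_m,e_*$, and put

$$p=\frac1{\sqrt m}\sum_{i=1}^me_i,\qquad w=q-p+e_*,\qquad v=q'-\frac{\sigma}{\lambda\sqrt n}e_0.$$

On disjoint sets of unused coordinates, choose:

- orthonormal vectors $c_1,\dots,c_{4m}$ in the span of $q$ and $4m-1$ new coordinate vectors, with $\sum_jc_j=2\sqrt m\,q$;
- unit vectors $u_1=-u_2$ on one new coordinate;
- unit vectors $u_3,u_4,u_5$ in a new coordinate plane, with sum zero.

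The design and signal are as follows.

| Columns of $B$ | Coefficient in $\beta^\star$ |
|---|---|
| $e_0$ | $(\alpha^2-2m\lambda^2)^{1/2}$ |
| $e_1,\dots,e_m$ | $\lambda$ |
| $c_1,\dots,c_{4m}$ | $\lambda/2$ |
| the *pair* $\varepsilon w+u_j$, $j=1,2$ | $0$ |
| the *triple* $\varepsilon w+u_j+n^{-2}v$, $j=3,4,5$ | $0$ |
| the $d-5m-6$ unused coordinate vectors | $0$ |

Index the first $m+1$ columns by $0,\dots,m$, and let $J$ index the pair and the triple. The columns outside $J$ are orthonormal, and those in $J$ have norms between $1$ and a constant. Hence $\|B\|_{\rm op}$ is bounded and $B_S^\top B_S=I$. Sums and differences within $J$ produce $w$, $v$ and all the $u_j$, so $B$ is invertible.

By soft thresholding, the only nonzero entry of $\hat\beta^{\rm det}$ is $\beta_0^\star-\lambda$. Thus

$$\delta=\lambda e_0+\lambda\sqrt m\,(p+q),\qquad \|\delta\|_2^2\to2a^2.\tag{3.1}$$

Since $w\perp\delta$, the maximum in Assumption 3 equals $\sigma n^{-5/2}=o(\lambda)$. All three assumptions therefore hold.

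### 3.2. The Design for Corollary 2

Put $v=q'-\sigma q/(\lambda\sqrt n)$, $b_1=q$ and $b_2=q+v/n$. Let the other columns be the remaining coordinate vectors, and take $\beta^\star=(\alpha,0,\dots,0)$. Then $\bar\beta=(\alpha-\lambda,0,\dots,0)$ and $\delta=\lambda q$. Since $b_2^\top\delta=\lambda-\sigma n^{-3/2}$, dual feasibility is strict, but its margin vanishes.

## 4. Proofs of Theorems 1 and 2 and Corollary 1

### 4.1. Auxiliary Lemmas

Assumption 1 is in force throughout. Define

$$K=\frac1nZ^\top HZ,\qquad\zeta=(K-I)\delta+\frac1nZ^\top A^\top\xi,\qquad z=\frac{B^\top\delta}\lambda.$$

Optimality of $\bar\beta$ gives $\|\delta\|_2\le L\alpha$ and $z\in\partial\|\bar\beta\|_1$. In particular, $D(\beta):=\|\beta\|_1-z^\top\beta$ is nonnegative. With $\Delta=\beta-\bar\beta$, we have $y-X\beta=AZ\delta+\xi-X\Delta$, and therefore

$$F(\beta)-F(\bar\beta)=\tfrac12\langle B\Delta,KB\Delta\rangle-\langle\zeta,B\Delta\rangle+\lambda D(\beta),\tag{4.1}$$

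$$\tfrac1nZ^\top A^\top(y-X\beta)=\delta+\zeta-KB\Delta.\tag{4.2}$$

We may assume $\eta\le1/2$, and we set $\eta=1/2$ when Assumption 3 is absent. Let

$$N=\{j:|z_j|>1-\eta\},\qquad V=\operatorname{span}\{b_j:j\in N\},$$

and let $P$ be the orthogonal projection onto $V$. Then

$$\operatorname{supp}\bar\beta\subseteq N,\qquad|N|\le4\|z\|_2^2\le C\lambda^{-2},\qquad D(\beta)\ge\eta\|\beta_{N^c}\|_1.\tag{4.3}$$

The first lemma records the concentration bounds we use.

**Lemma 1.** *Let $\Pi$ project onto a fixed subspace of dimension $\ell\ge1$. For $t\ge0$, with probability at least $1-Ce^{-t}$,*

$$\|\Pi(K-I)\Pi\|_{\rm op}+\|\Pi\zeta\|_2\le C\Big(\sqrt{\frac{\ell+t}n}+\frac{\ell+t}n\Big).$$

*In particular, every fixed $L^r$ norm of the left side is $O(\sqrt{\ell/n})$.*

The proof is in Appendix A. The next lemma localizes the lasso without any condition on the small singular values of $B$.

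**Lemma 2.** *Let $\lambda\ge C_0\sqrt{\log n/n}$. With probability at least $1-Cn^{-20}$, we have $\|P(K-I)P\|_{\rm op}\le1/2$, and every lasso solution satisfies*

$$\|B(\hat\beta-\bar\beta)\|_2\le4\|P\zeta\|_2,\qquad\|\hat\beta_{N^c}\|_1\le\frac{2\|P\zeta\|_2^2}{\eta\lambda}.$$

*If $n\lambda^2\ge C_0|N|$, then with probability at least $1-Cn^{-20}$ every solution is supported on $N$. The same statements hold for (2.6), with $(K,\zeta)$ replaced by $(I,\tilde\zeta)$.*

The proof is in Appendix B. The third lemma identifies where the fourth moment enters.

**Lemma 3.** *We have $n\operatorname{Cov}(\zeta)=\Gamma$ and $\sigma^2I\preceq\Gamma\preceq CI$. For $\Pi$ as in Lemma 1,*

$$d_{\rm TV}(\Pi\zeta,\Pi\tilde\zeta)\le C\ell/\sqrt n.$$

The proof is in Appendix C.

### 4.2. Proof of Theorem 1

Assumption 3 gives $N\subseteq S$, so $\dim V\le|N|\le Ck_\lambda$. With $\Delta=\hat\beta-\bar\beta$, Assumption 2 gives

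$$\sqrt\kappa\,\|\Delta_N\|_2\le\|B\Delta\|_2+L\|\hat\beta_{N^c}\|_1.$$

On the event of Lemma 2, it follows that $\|\Delta\|_2\le C(\|P\zeta\|_2+\|P\zeta\|_2^2/\lambda)$. By Lemma 1, the $L^4$ norm of this bound is at most the right side of (2.2).

Off that event, use $\|\hat\beta\|_1\le\|y\|_2^2/(2n\lambda)$, which follows from $F(\hat\beta)\le F(0)$. Similarly, $\|\bar\beta\|_1\le C/\lambda$. All moments of $\|y\|_2^2/n$ are bounded, so $\mathbb E\|\Delta\|_2^8\le Cn^4$. By Cauchy–Schwarz, the exceptional event contributes $O(n^{-8})$ to $\mathbb E\|\Delta\|_2^4$. This proves (2.2).

If $n\lambda^2\ge C_0k_\lambda$, Lemma 2 shows that, with probability tending to one, all solutions are supported on $N\subseteq S$ and $X_N$ is injective. The oracle identity follows. ∎

### 4.3. Proof of Theorem 2

Use the design of Section 3.1. Let $B^0$ be $B$ with the three terms $n^{-2}v$ deleted, and let $X^0$ and $F^0$ be the corresponding design and objective. This deletion leaves $y$, $\bar\beta$, $\delta$ and $\zeta$ unchanged.

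Let $\check\beta$ and $\beta^0$ minimize $F$ and $F^0$ over vectors supported on $T=\{0,\dots,m\}\cup J$. Write $\check r=y-X\check\beta$ and $r^0=y-X^0\beta^0$.

**Step 1: the perturbation barely changes the fit.** Both minimizers have $\ell^1$ norm $O_{\mathbb P}(1/\lambda)$ and residual norm $O_{\mathbb P}(\sqrt n)$. For either of them,

$$\|(X-X^0)\beta\|_2\le n^{-2}\|AZv\|_2\|\beta\|_1=o_{\mathbb P}(1/n).$$

So $F$ and $F^0$ differ by $o_{\mathbb P}(n^{-3/2})$ at both points. Optimality of $\beta^0$ and of $\check\beta$ now gives

$$\frac1{2n}\|X^0(\check\beta-\beta^0)\|_2^2\le F^0(\check\beta)-F^0(\beta^0)=o_{\mathbb P}(n^{-3/2}).\tag{4.4}$$

In particular, $\|\check r-r^0\|_2=o_{\mathbb P}(1)$.

**Step 2: the total coefficient on $J$.** For $\beta$ supported on $T$, put

$$x=\frac1{\omega t_n}\sum_{j\in J}\beta_j,\qquad\theta_i=\sqrt n\,\beta_i,\qquad u=\Delta_0e_0+\sum_{j\in J}\beta_ju_j,$$

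where $u_j$ denotes the unit vector appearing in column $j$. We have the orthogonal decomposition

$$B^0\Delta=\frac1{\sqrt n}\sum_{i=1}^m(\theta_i-x)e_i+\rho x(q+e_*)+u.\tag{4.5}$$

This vector lies in $V_0=\operatorname{span}\{e_0,\dots,e_m,q,e_*,u_1,\dots,u_5\}$, which has dimension $m+6$. Let $\Pi_0$ project onto $V_0$. By Lemma 1, both $\|\Pi_0(K-I)\Pi_0\|_{\rm op}$ and $\|\Pi_0\zeta\|_2$ are $O_{\mathbb P}(\rho)$. Applying (4.1) to $B^0$ and using (4.4), we obtain

$$\|B^0\Delta\|_2=O_{\mathbb P}(\rho)\qquad\text{for }\beta\in\{\check\beta,\beta^0\}.\tag{4.6}$$

By (4.5), both vectors have $x=O_{\mathbb P}(1)$ and $\|\Delta_S\|_2=O_{\mathbb P}(\rho)$. Their coordinate $0$ is therefore positive with probability tending to one.

For $B^0$ and $\beta$ supported on $T$, we have $D(\beta)=2\sum_{i=0}^m(\beta_i)_-+\|\beta_J\|_1$. Put $g_i=\sqrt n\,e_i^\top\zeta$ for $1\le i\le m$. The components of $\zeta$ in the other six directions of $V_0$ are $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\rho)$. Thus, for any such $\beta$ with $\beta_0>0$ and $\|B^0\Delta\|_2=O_{\mathbb P}(\rho)$,

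$$\begin{aligned}\frac{F^0(\beta)-F^0(\bar\beta)}{\rho^2}={}&\frac1m\sum_{i=1}^m\Big[\tfrac12(\theta_i-x-g_i)^2-\tfrac12g_i^2+2\lambda\sqrt n\,(\theta_i)_-\Big]\\&+x^2+\frac{\|u\|_2^2}{2\rho^2}+\frac{\|\beta_J\|_1}{t_n}+o_{\mathbb P}(1).\end{aligned}\tag{4.7}$$

By Lemma 1 and a union bound, $\max_i|x+g_i|\le2\lambda\sqrt n$ with probability tending to one. On that event the $i$th bracket is minimized at $\theta_i=(x+g_i)_+$, where it equals $\frac12(x+g_i)_-^2-\frac12g_i^2$. Define

$$\phi_n(x)=\frac1{2m}\sum_{i=1}^m(x+g_i)_-^2+x^2+\omega|x|.$$

The $g_i$ are exchangeable and have uniformly bounded moments. By Lemma 3 and (3.1), $(g_1,g_2)$ converges in law to $\mathcal N(0,\varsigma^2I_2)$, where $\varsigma^2=\sigma^2+2\tau a^2$. Computing the mean and variance of $\phi_n(x)$ shows that it converges in probability to

$$\phi(x)=\tfrac12\mathbb E(x+\varsigma g)_-^2+x^2+\omega|x|,\qquad g\sim\mathcal N(0,1).$$

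Convexity makes this convergence locally uniform. The function $\phi$ is strongly convex, and

$$\phi'(0+)=\frac\sigma3-\frac{\varsigma}{\sqrt{2\pi}}<0.$$

Its minimizer $x_*$ is therefore positive. Set $c_*=\omega x_*$, which does not depend on the entry law.

Consider the test vector with $\Delta_0=0$, $\theta_i=(x_*+g_i)_+$, coefficient $c_*t_n/2$ on each column of the pair, and zero on the triple. It has $x=x_*$ and $u=0$, and (4.7) applies to it. Comparing it with $\check\beta$ by (4.4), we find that at $\beta=\check\beta$,

$$\big[\phi(x)-\phi(x_*)\big]+\frac{\|u\|_2^2}{2\rho^2}+\frac{\|\check\beta_J\|_1-|\sum_{j\in J}\check\beta_j|}{t_n}\le o_{\mathbb P}(1).$$

All three terms are nonnegative, so each tends to zero. Recall that $\rho=O(t_n)$, and that $\sum_{j\in J}\beta_ju_j$ vanishes exactly when the coefficients are constant within the pair and within the triple. Hence, up to errors $o_{\mathbb P}(t_n)$:

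- the five coefficients $\check\beta_J$ are nonnegative and sum to $c_*t_n$;
- they are equal within the pair and equal within the triple.

**Step 3: the other columns are inactive.** Let $\chi=Z^\top A^\top\check r/n$ and $\Delta^0=\beta^0-\bar\beta$. By Step 1 and (4.2),

$$\|\chi-(\delta+\zeta-KB^0\Delta^0)\|_2=o_{\mathbb P}(n^{-1/2}).\tag{4.8}$$

Thus $q^\top\chi=\lambda\sqrt m+O_{\mathbb P}(\rho)$.

The vectors $c_j-q/(2\sqrt m)$ and the unused coordinate vectors have norm at most one. They involve only columns of $Z$ that are independent of $\check r$. Conditionally on $\check r$, their inner products with $\chi$ are sub-Gaussian with parameter $C\|\check r\|_2/n$. Since $\|\check r\|_2\le\|y\|_2$, a union bound makes all of them at most $\lambda/4$ in absolute value, with probability tending to one. Consequently,

$$\max_{j\notin T}|b_j^\top\chi|\le\tfrac34\lambda+O_{\mathbb P}(n^{-1/2})<\lambda$$

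with probability tending to one. On this event $\check\beta$ satisfies the full KKT conditions. All lasso solutions have the same residual, so they all vanish off $T$, and $\hat\beta=\check\beta$.

**Step 4: the deciding statistic.** Put $U=\sqrt n\,q'^\top\chi$. Since $q'\perp\delta$, (4.8) gives

$$U=\sqrt n\,q'^\top\zeta-\frac1{\sqrt n}\sum_{i=1}^n(Zq')_i\,(HZB^0\Delta^0)_i+o_{\mathbb P}(1).\tag{4.9}$$

We show that the middle term is negligible. The vector $HZB^0\Delta^0$ is a function of $(Z\Pi_0,\xi)$. Swapping $(Zf_1)_i$ with $(Zf_2)_i$ preserves the law of $Z$, fixes $Z\Pi_0$, and changes the sign of $(Zq')_i$. So, given $Z\Pi_0$, $\xi$ and $\Lambda=\operatorname{diag}(|(Zq')_i|)$, the signs of the nonzero $(Zq')_i$ are independent and uniform. The conditional second moment of the middle term is therefore at most

$$n^{-1}\|\Lambda HZ\Pi_0\|_{\rm op}^2\,\|B^0\Delta^0\|_2^2.\tag{4.10}$$

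The space $V_0$ is spanned by $q$ and $m+5$ coordinate vectors. In the direction $q$, Cauchy–Schwarz in each coordinate gives $\mathbb E\|\Lambda HZq\|_2^2\le Cn$. The other $m+5$ columns of $Z$ are independent of $\Lambda$, and

$$\|\Lambda H\|_F=O_{\mathbb P}(\sqrt n),\qquad\|\Lambda H\|_{\rm op}=O_{\mathbb P}(\sqrt{\log n}).$$

As $m\log n=O(n)$, the norm bound (A.2) gives $\|\Lambda HZ\Pi_0\|_{\rm op}=O_{\mathbb P}(\sqrt n)$. By (4.6), the quantity (4.10) is $O_{\mathbb P}(\rho^2)=o_{\mathbb P}(1)$.

Lemma 3, (3.1) and (4.9) now give

$$U\xrightarrow{\ d\ }\mathcal N\big(0,\ \sigma^2+2\tau a^2+(\mu_4-3)\nu a^2/2\big).\tag{4.11}$$

**Step 5: the pair or the triple.** Because $\check\beta_0>0$, the KKT conditions give $e_0^\top\chi=\lambda$. Hence $\sqrt n\,v^\top\chi=U-\sigma$.

The averages of $b_j^\top\chi$ over the pair and over the triple are, respectively,

$$\varepsilon w^\top\chi\qquad\text{and}\qquad\varepsilon w^\top\chi+n^{-2}v^\top\chi.$$

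Each is at most $\lambda$, with equality if all coefficients in its group are positive.

If $U>\sigma$, the first average is below $\lambda$, so some coefficient of the pair is nonpositive. Step 2 then forces

$$\check\beta_J/t_n=c_*(0,0,\tfrac13,\tfrac13,\tfrac13)+o_{\mathbb P}(1).$$

If $U<\sigma$, the same argument gives

$$\check\beta_J/t_n=c_*(\tfrac12,\tfrac12,0,0,0)+o_{\mathbb P}(1).$$

Together with (4.11), this proves (2.3).

Finally, with $\Delta=\hat\beta-\bar\beta$,

$$\mathrm{SE}-\|h\|_2^2=\|\hat\beta_{S^c}\|_2^2+\|\Delta_S\|_2^2-2h_S^\top\Delta_S=\|\hat\beta_{S^c}\|_2^2+o_{\mathbb P}(1).$$

If $\liminf t_n>0$, Theorem 1 shows that $(\mathrm{SE}-\|h\|_2^2)/t_n^2$ is bounded in $L^2$. Its mean therefore converges to $c_*^2(1/2-\pi(\mu_4)/6)$, which gives (2.4). ∎

### 4.4. Proof of Corollary 1

Since $\|h\|_2\le\|\delta\|_2/\sqrt\kappa\le C$, we have

$$\big|\mathrm{SE}-\|h\|_2^2\big|\le C\|\Delta\|_2+\|\Delta\|_2^2.$$

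Theorem 1 with $k_\lambda\le\lambda^{-2}$ then gives the positive claims in (a) and (b) and the upper bound in (c).

For the negative claims, take $a=\alpha/2$ and $m=\lfloor a^2/\lambda^2\rfloor$. Work along a subsequence on which $n\lambda^4$, or $n\lambda^3$ for (b) and (c), is bounded. Refine it so that $n\lambda^4$, $\tau$ and $\nu$ converge. If $n\lambda^4\to0$, Theorem 2 applies with $R=1$, and this case fixes $C_0$. Otherwise $\lambda\asymp n^{-1/4}$, so its lower bound on $\lambda$ holds for every $R$.

In both cases $t_n\sim a^2/(n\lambda^3)$. By (2.3), $\hat\beta_{S^c}\ne0$ with probability tending to one, which proves (a). Equation (2.4) proves (b). In the setting of (c), it applies along a refinement of every subsequence, which gives the lower bound. For indices outside the subsequence in (a) and (b), take $B=I$ and a $1$-sparse signal. ∎

## 5. Proofs of Theorem 3 and Corollary 2

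We need one more lemma, which removes the randomness of the Gram matrix. Let $\Psi:\mathbb R^\ell\to\mathbb R$ be convex and minimized at $0$. For $M\succ0$, write

$$\operatorname{prox}_M(x)=\arg\min_u\big\{\tfrac12u^\top Mu-x^\top u+\Psi(u)\big\}.$$

**Lemma 4.** *If $E$ is symmetric, $\|E\|_{\rm op}\le1/2$ and $Y\sim\mathcal N(s,\sigma^2I_\ell)$, then*

$$d_{\rm TV}\big(\operatorname{prox}_{I+E}(Y),\operatorname{prox}_I(Y)\big)\le C\|E\|_{\rm op}\big(\|s\|_2+\sqrt\ell\big).$$

The proof is in Appendix D.

### 5.1. Proof of Theorem 3

We may assume that $\lambda^2\sqrt n$ exceeds a large constant, since the bound is otherwise trivial. By (4.3), both parts of Lemma 2 then apply. Up to probability $Cn^{-20}$, all solutions of (1.2) and (2.6) are supported on $N$.

Put $\ell=\dim V\le C\lambda^{-2}$. There is nothing more to prove if $\ell=0$. For $u\in V$, define

$$\Psi(u)=\min\big\{n\lambda D(\beta):\operatorname{supp}\beta\subseteq N,\ \sqrt n\,B(\beta-\bar\beta)=u\big\}.$$

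This is the value of a feasible linear program that is bounded below. It is convex in $u$, and $\Psi\ge0=\Psi(0)$. Let $\mathcal S(u)$ be its minimizer of least norm, and let $E=P(K-I)P$, viewed as an operator on $V$. By (4.1), outside the exceptional events,

$$\hat\beta=\mathcal S\big(\operatorname{prox}_{I+E}(\sqrt nP\zeta)\big),\qquad\tilde\beta=\mathcal S\big(\operatorname{prox}_I(\sqrt nP\tilde\zeta)\big).$$

Given $Z$, the vector $\sqrt nP\zeta$ has law $\mathcal N(s,\sigma^2(I+E))$, where $s=\sqrt nP(K-I)\delta$. By (A.3), this law is within $C\sqrt\ell\,\|E\|_{\rm op}$ of $\mathcal N(s,\sigma^2I)$. Lemma 4 thus lets us replace $\operatorname{prox}_{I+E}$ by $\operatorname{prox}_I$ at a total variation cost of at most

$$C\,\mathbb E\big[\|E\|_{\rm op}(\|s\|_2+\sqrt\ell)\big]\le C\ell/\sqrt n.$$

Here we used Lemma 1 and $\mathbb E\|s\|_2^2\le\operatorname{tr}(P\Gamma)\le C\ell$. Lemma 3 replaces $P\zeta$ by $P\tilde\zeta$ at the same cost. This proves the first claim.

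The matrices $\Gamma$ for $Z$ and $G$ both dominate $\sigma^2I$, and their difference has Frobenius norm $|\mu_4-3|\nu\|\delta\|_4^2$. Another application of (A.3) gives (2.7). ∎

### 5.2. Proof of Corollary 2

At fixed $\lambda$, the bound $\|\hat\beta\|_1\le\|y\|_2^2/(2n\lambda)$ makes the SE uniformly integrable. If $\mu_4=3$, the claim follows from (2.7).

Suppose $\mu_4\ne3$. Use the design of Section 3.2 along a subsequence on which $\tau$ and $\nu$ converge. By Theorem 3, it suffices to find the limit law of the SE of $\tilde\beta$.

The coordinates after the second decouple and all vanish with probability tending to one. The first two are stochastically bounded, and their objective converges locally uniformly in probability to

$$\tfrac12(\alpha-\beta_1-\beta_2)^2+\lambda(|\beta_1|+|\beta_2|).$$

Hence $(\tilde\beta_1,\tilde\beta_2)$ approaches the segment from $(\alpha-\lambda,0)$ to $(0,\alpha-\lambda)$.

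Let $\chi=B(\beta^\star-\tilde\beta)+\tilde\zeta$ and $U=\sqrt n\,q'^\top\tilde\zeta$. Then $q^\top\chi\to\lambda$ in probability, and $\sqrt n\,v^\top\chi=U-\sigma+o_{\mathbb P}(1)$. By the KKT conditions, $\tilde\beta_1>0$ requires $v^\top\chi\le0$, and $\tilde\beta_2>0$ requires $v^\top\chi\ge0$. Therefore

$$\|\tilde\beta-\beta^\star\|_2^2=\lambda^2\mathbf 1_{\{U<\sigma\}}+\big(\alpha^2+(\alpha-\lambda)^2\big)\mathbf 1_{\{U>\sigma\}}+o_{\mathbb P}(1).$$

The variable $U$ is centered Gaussian with variance $\sigma^2+\tau\lambda^2+(\mu_4-3)\nu\lambda^2/2$. Since $\nu\ge1$ and $\lambda<\alpha$, the limiting risk is strictly increasing in $\mu_4$. ∎

## 6. Conclusion

Under the hypotheses of [10], the oracle identity extends to $\lambda\gg n^{-1/4}$ and risk universality extends to $\lambda\gg n^{-1/3}$. Neither exponent can be improved. Without dual feasibility, at fixed $\lambda<\|\beta^\star\|_2$, the universal entry laws are exactly those with the Gaussian fourth moment. We have not determined whether matching the fourth moment still gives universality in total variation when $\lambda\lesssim n^{-1/4}$.

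## References

1. D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
2. M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 2023.
3. L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
4. L. H. Dicker and M. A. Erdogdu. Flexible results for quadratic forms with applications to variance components estimation. *Ann. Statist.*, 2017.
5. J. Fadili, G. Garrigos, J. Malick, and G. Peyré. Model consistency for learning with mirror-stratifiable regularizers. *AISTATS*, 2019.
6. X. Fang and Y. Koike. New error bounds in multivariate normal approximations via exchangeable pairs with applications to Wishart matrices and fourth moment theorems. *Ann. Appl. Probab.*, 2022.
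7. Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. *Ann. Statist.*, 2023.
8. K. Knight and W. Fu. Asymptotics for lasso-type estimators. *Ann. Statist.*, 2000.
9. S. Lahiry and P. Sur. Universality in block dependent linear models with applications to nonparametric regression. *IEEE Trans. Inform. Theory*, 2024.
10. S. Mesforush and R. Parhi. Lasso universality under linearly dependent covariates in the sparse regime. arXiv:2608.08390, 2026.
11. B. Moniri and H. Hassani. Asymptotics of linear regression with linearly dependent data. arXiv:2412.03702, 2024.
12. A. Montanari and B. Saeed. Universality of empirical risk minimization. arXiv:2202.08832, 2022.
13. R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.
14. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
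15. M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 2009.
16. G. G. Wen, H. Hu, Y. M. Lu, Z. Fan, and T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it: Non-universal behavior of random features with quadratic scaling. arXiv:2512.03325, 2025.
17. C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.
18. T. Zhang, C. Louart, M. Tiomoko, and Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.
19. Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.*, 2014.

## Appendix A. Cited Inequalities and Proof of Lemma 1

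We use three known bounds. If $x$ has independent centered entries with uniformly bounded sub-Gaussian norms, the Hanson–Wright inequality [14, Theorem 1.1] states that

$$\mathbb P\big(|x^\top Mx-\mathbb Ex^\top Mx|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|M\|_F^2},\frac t{\|M\|_{\rm op}}\Big\}\Big).\tag{A.1}$$

If $Z'$ consists of $\ell$ columns of $Z$ and $M$ is fixed, then [14, Theorem 3.2] gives, with probability at least $1-2e^{-\ell}$,

$$\|MZ'\|_{\rm op}\le C\big(\|M\|_F+\sqrt\ell\,\|M\|_{\rm op}\big).\tag{A.2}$$

For $\Sigma_1\succ0$ and $\Sigma_2\succeq0$, [3, Theorem 1.1] gives

$$d_{\rm TV}\big(\mathcal N(s,\Sigma_1),\mathcal N(s,\Sigma_2)\big)\le\tfrac32\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F.\tag{A.3}$$

When $\Sigma_2$ is singular, this last bound is trivial.

*Proof of Lemma 1.* For unit vectors $v,v'$, both $v^\top(K-I)v'$ and $v^\top\zeta$ are centered quadratic forms in $(\operatorname{vec}Z,\xi)$. Their matrices are built from $vv'^\top\otimes H/n$, $v\delta^\top\otimes H/n$ and $v\otimes A^\top/n$. These have Frobenius norm $O(n^{-1/2})$ and operator norm $O(n^{-1})$.

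Apply (A.1) on a $1/4$-net of the unit sphere of the subspace, of size at most $9^\ell$, and take a union bound. The two norms in the lemma are at most twice the corresponding maxima over the net. Integrating the tail and using $\ell\le d\le Cn$ gives the moment bounds. ∎

## Appendix B. Proof of Lemma 2

Consider the following events.

1. $\|K\|_{\rm op}\le C$ and $\|y\|_2^2\le Cn$.
2. $|b_j^\top\zeta|\le\eta\lambda/2$ and $|b_j^\top(I-P)\zeta|\le\eta\lambda/2$ for all $j$.
3. $\|\Pi(K-I)\Pi\|_{\rm op}\le1/2$ whenever $\Pi$ projects onto the span of at most $C_1\lambda^{-2}$ columns of $B$.

The first fails with probability at most $Ce^{-cn}$, by Lemma 1 with $\ell=d$ and a $\chi^2$ tail bound for $\xi$. The second fails with probability at most $Cde^{-cn\lambda^2}$. The third involves at most $(d+1)^{C_1\lambda^{-2}}\le\exp(CC_1n/C_0^2)$ subspaces, each failing with probability at most $Ce^{-cn}$. For any fixed $C_1$ and large $C_0$, all three hold with probability at least $1-Cn^{-20}$.

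Let $\hat\beta$ be any solution and $r$ its residual, so that $\|r\|_2\le\|y\|_2$. The KKT conditions and the first event give

$$\lambda^2|\operatorname{supp}\hat\beta|\le\|X^\top r/n\|_2^2\le C.$$

Choose $C_1$ so that the third event covers $N\cup\operatorname{supp}\hat\beta$. With $\Delta=\hat\beta-\bar\beta$, we have

$$\langle\zeta,B\Delta\rangle=\langle P\zeta,B\Delta\rangle+\sum_{j\notin N}\hat\beta_j\,b_j^\top(I-P)\zeta.$$

Then (4.1), (4.3) and $F(\hat\beta)\le F(\bar\beta)$ yield

$$\tfrac14\|B\Delta\|_2^2+\tfrac12\eta\lambda\|\hat\beta_{N^c}\|_1\le\|P\zeta\|_2\|B\Delta\|_2.$$

Both bounds in the lemma follow.

For $j\notin N$, (4.2) now gives

$$|X_j^\top r|/n\le(1-\eta/2)\lambda+C\|P\zeta\|_2.$$

If $n\lambda^2\ge C_0|N|$, Lemma 1 with $t=20\log n$ makes the right side smaller than $\lambda$. Thus $\hat\beta_j=0$.

For (2.6), identity (4.1) holds with $(I,\tilde\zeta)$ in place of $(K,\zeta)$, and the residual is $\delta+\tilde\zeta-B\Delta$. No sparsity bound is needed when $K=I$. Since $\|\Gamma\|_{\rm op}\le C$, the vector $\tilde\zeta$ satisfies the tail bounds of Lemma 1, and the same argument applies. ∎

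## Appendix C. Proof of Lemma 3

**Covariance.** Let $x=\operatorname{vec}Z$, and let $v_1,\dots,v_\ell$ be an orthonormal basis of the subspace. Put

$$s_a=\sqrt n\,v_a^\top(K-I)\delta=x^\top M_ax-\operatorname{tr}M_a,\qquad M_a=\frac{v_a\delta^\top+\delta v_a^\top}{2\sqrt n}\otimes H.$$

For symmetric $M$,

$$\operatorname{Var}(x^\top Mx)=2\|M\|_F^2+(\mu_4-3)\sum_iM_{ii}^2.$$

Applied in every direction, this gives $\operatorname{Cov}(\sqrt n(K-I)\delta)=\Gamma-\sigma^2I$. The noise term in $\sqrt n\zeta$ is uncorrelated with this vector and has covariance $\sigma^2I$. The claims about $\Gamma$ follow.

Let $g\sim\mathcal N(0,I_\ell)$ be independent of $x$. Conditioning on $Z$ and using (A.3) and Lemma 1, the coordinate vector of $\sqrt n\Pi\zeta$ is within $C\ell/\sqrt n$ of $s+\sigma g$ in total variation. It remains to compare $s+\sigma g$ with $Y+\sigma g$, where $Y\sim\mathcal N(0,\operatorname{Cov}s)$ is independent of $(x,g)$.

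**An integration-by-parts identity.** Let $x'$ be an independent copy of $x$, let $\epsilon_i=x_i'-x_i$, and let $M_a^\circ$ be $M_a$ with its diagonal deleted. Define vectors $D_i,\tilde D_i\in\mathbb R^\ell$ by

$$\begin{aligned}D_{ia}&=2\epsilon_i(M_a^\circ x)_i+(M_a)_{ii}(x_i'^2-x_i^2),\\ \tilde D_{ia}&=\epsilon_i(M_a^\circ x)_i+(M_a)_{ii}(x_i'^2-x_i^2).\end{aligned}$$

Then $\sum_i\mathbb E[\tilde D_i\mid x]=-s$. Swapping $x_i$ and $x_i'$ maps $(s,D_i,\tilde D_i)$ to $(s+D_i,-D_i,-\tilde D_i)$. Hence, for a smooth vector field $\psi$ with bounded derivatives,

$$\mathbb E\langle s,\psi(s)\rangle=\frac12\sum_i\mathbb E\langle\tilde D_i,\psi(s+D_i)-\psi(s)\rangle.$$

By the trapezoid rule, the difference on the right is $\frac12(\nabla\psi(s)+\nabla\psi(s+D_i))D_i$, with error at most $\|\nabla^3\psi\|_\infty\|D_i\|_2^3$. The same swap shows that the two gradient terms contribute equally. With $Q=\frac12\sum_i\tilde D_iD_i^\top$, we obtain

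$$\big|\mathbb E\langle s,\psi(s)\rangle-\mathbb E\langle Q,\nabla\psi(s)\rangle\big|\le\|\nabla^3\psi\|_\infty\sum_i\mathbb E\|\tilde D_i\|_2\|D_i\|_2^3.\tag{C.1}$$

Linear choices of $\psi$ give $\mathbb EQ=\operatorname{Cov}s$.

For a Borel set $\mathcal B$, let $f(u)=\mathbb P(u+\sigma g\in\mathcal B)$. Bessel's inequality for Hermite polynomials gives $\|\nabla^jf\|_F\le\sqrt{j!}\,\sigma^{-j}$ everywhere. Differentiate $\mathbb Ef(\sqrt t\,s+\sqrt{1-t}\,Y)$ in $t$, using (C.1) for $s$ and Gaussian integration by parts for $Y$. Integrating over $t\in[0,1]$ gives

$$d_{\rm TV}(s+\sigma g,Y+\sigma g)\le C\,\mathbb E\|Q-\mathbb EQ\|_F+C\sum_i\mathbb E\|\tilde D_i\|_2\|D_i\|_2^3.\tag{C.2}$$

**The two error terms.** Let $r_{ai}$ be the norm of row $i$ of $M_a$. Then

$$\sum_ir_{ai}^2\le C,\qquad r_{ai},\ \|M_a^\circ\|_{\rm op}\le Cn^{-1/2}.$$

The $L^4$ norms of $D_{ia}$ and $\tilde D_{ia}$ are at most $Cr_{ai}$. So the last sum in (C.2) is at most $C\ell\sum_{a,i}r_{ai}^4\le C\ell^2/n$.

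For the first term, fix $a,b$, and let a superscript $[j]$ mean that $x_j$ and $x_j'$ are set to zero. Put

$$W_j=\sum_{i\ne j}\epsilon_i\big[(M_a)_{ij}D_{ib}+2(M_b)_{ij}\tilde D_{ia}\big],\qquad R_j=\sum_{i\ne j}(M_a)_{ij}(M_b)_{ij}\epsilon_i^2.$$

Direct expansion gives

$$2(Q_{ab}-Q_{ab}^{[j]})=\tilde D_{ja}D_{jb}+x_jW_j^{[j]}+2x_j^2R_j,\qquad W_j^{[j]}=W_j-4x_jR_j.$$

The variable $x_j$ is independent of $(W_j^{[j]},R_j)$, and $\mathbb ER_j^2\le Cr_{aj}^2r_{bj}^2$. Moreover,

$$W=M_a^\circ(\epsilon_iD_{ib})_i+2M_b^\circ(\epsilon_i\tilde D_{ia})_i,$$

so $\mathbb E\|W\|_2^2\le C/n$. The Efron–Stein inequality, applied to the independent pairs $(x_j,x_j')$, yields

$$\operatorname{Var}Q_{ab}\le\sum_j\mathbb E(Q_{ab}-Q_{ab}^{[j]})^2\le C\sum_j\big(r_{aj}^2r_{bj}^2+\mathbb EW_j^2\big)\le\frac Cn.$$

Thus (C.2) is at most $C(\ell/\sqrt n+\ell^2/n)$. Since $d_{\rm TV}\le1$, the lemma follows. ∎

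## Appendix D. Proof of Lemma 4

The map $u=\operatorname{prox}_I$ is $1$-Lipschitz, and $u(0)=0$. Hence $\Theta(x)=x+Eu(x)$ is a bi-Lipschitz bijection. Since

$$\Theta(x)-(I+E)u(x)=x-u(x)\in\partial\Psi(u(x)),$$

we have $\operatorname{prox}_{I+E}=u\circ\Theta^{-1}$. It therefore suffices to compare $\Theta^{-1}(Y)$ with $Y$.

If $\varphi$ is the density of $Y$, then $\Theta^{-1}(Y)$ has density $\varphi(\Theta(x))\det(I+E\nabla u(x))$. With $M=E\nabla u(Y)$, the Kullback–Leibler divergence of $Y$ from $\Theta^{-1}(Y)$ is

$$\mathbb E\Big[\frac{\langle Y-s,Eu(Y)\rangle}{\sigma^2}+\frac{\|Eu(Y)\|_2^2}{2\sigma^2}-\log\det(I+M)\Big].$$

Gaussian integration by parts turns the first term into $\mathbb E\operatorname{tr}M$. Because $\|M\|_{\rm op}\le1/2$, the power series of the logarithm gives

$$|\operatorname{tr}M-\log\det(I+M)|\le\|M\|_F^2\le\ell\|E\|_{\rm op}^2.$$

Also, $\mathbb E\|u(Y)\|_2^2\le\|s\|_2^2+\sigma^2\ell$. The divergence is thus at most $C\|E\|_{\rm op}^2(\|s\|_2^2+\ell)$, and Pinsker's inequality completes the proof. ∎
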